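\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cv}{\leq_{conv}}
\newcommand{\st}{\leq_{st}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Lower bounds for the convolution order]{Lower bounds for characterizing the convolution order of gamma and negative binomial convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sums of independent gamma or negative binomial variables are usually compared through majorization conditions on their parameters. We prove two limits on how far such conditions can be sharpened for the convolution order. First, deciding the order is coNP-hard when the number of summands is part of the input and the parameters are written in binary. This holds even for integer shapes and for pairs known to satisfy the usual stochastic order. Second, for any fixed number $n\ge2$ of summands, the order is not described by any finite formula in polynomials, exponentials and logarithms, even with real quantifiers. The reason is a periodic term in the asymptotic expansion of the exact threshold for comparing one gamma variable with a sum of two.
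\end{abstract}

\maketitle

\section{Introduction}

A sum of independent gamma variables with different rates describes the lifetime of a standby system, a total insurance claim, or a positive quadratic form in centered normal variables. Its distribution is awkward to compute with, so one tries to compare two such sums by looking only at their parameters. We write $X_1\st X_2$ (the \emph{usual stochastic order}) if $P(X_1>t)\le P(X_2>t)$ for all $t$. We write $X_1\cv X_2$ (the \emph{convolution order} \cite{SS}) if $X_2$ is distributed as $X_1+Z$ for some $Z\geq0$ independent of $X_1$. The second order implies the first.

Let $G_{\alpha,\beta}$ be a gamma variable with shape $\alpha$ and rate $\beta$. Let $N_{\alpha,p}$ be a negative binomial variable with generating function $(p/(1-qz))^\alpha$, where $q=1-p$. Summands are always independent, and
\[
\cG_r=\sum_{i=1}^nG_{\alpha_{ri},\beta_{ri}},\qquad \cN_r=\sum_{i=1}^nN_{\alpha_{ri},p_{ri}},\qquad r=1,2.
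\]
Comparisons of these sums are studied, for example, in \cite{BEP,BP,Yu}. Zhang \cite{Zhang} introduced the reverse-coupled majorization order, which lets shapes and rates vary together, and proved that it implies the convolution order in both families. A more general sufficient condition is that the L\'evy measures be ordered:
\begin{equation}\label{levy}
\sum_i\alpha_{1i}e^{-\beta_{1i}t}\le\sum_i\alpha_{2i}e^{-\beta_{2i}t}\qquad\text{for all }t>0.
\end{equation}
For integer shapes, this is the route taken by Ball \cite{Ball} and by Taghavian, Drummond and Johansson \cite{TDJ}, in the language of completely monotonic rational functions. Condition \eqref{levy} holds exactly when $Z$ exists and is infinitely divisible.

One may hope to enlarge these conditions until they become necessary. We prove two results against this hope. Below, $E=G_{1,1}$ is a standard exponential variable.

\begin{theorem}\label{thm:hard}
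A polynomial-time algorithm turns any Boolean formula into gamma convolutions $\cG_1,\cG_2$ with the following properties. The number $n$ of summands depends on the formula. The shapes are integers and the rates are rational, all written in binary.
\begin{enumerate}
\item In all cases, $\cG_1\cv\cG_2$ and $\cG_1+2^nE\st\cG_2$.
\item If the formula is unsatisfiable, then $\cG_1+2^nE\cv\cG_2$.
\item If the formula is satisfiable, then $\cG_1+E\not\cv\cG_2$.
\end{enumerate}
The same holds for negative binomial convolutions with integer shapes and rational success probabilities. There $E$ and $2^nE$ are replaced by geometric variables with means $\Lambda$ and $2^n\Lambda$, where the integer $\Lambda$ is part of the output.
\end{theorem}

So the convolution order is coNP-hard in both families. It is also NP-hard to approximate, within a factor $2^n$, the largest $\mu$ with $\cG_1+\mu E\cv\cG_2$. The shapes in the construction are exponentially large. We make no claim about bounded or equal shapes, about membership in coNP, or about the complexity of $\st$.

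The second result rules out exact criteria without any assumption from complexity theory. Let $\|x\|$ be the distance from $x$ to the nearest integer. By a \emph{finite criterion} we mean a finite formula in polynomials, exponentials and logarithms of the parameters, with real quantifiers allowed (Definition \ref{def:finite}).

\begin{theorem}\label{thm:two}
Let $b^*(M)=\sup\{b>0: G_{b,2}\cv G_{M,1}+G_{9M,3}\}$.
\begin{enumerate}
\item There are real constants $c,c_0,\dots,c_4$, with $7<c<7.11$, $c_2>0$ and $c_3>0$, such that as $M\to\infty$ through real values,
\[
b^*(M)=cM+c_0+\frac{c_1+c_2\|c_3M+c_4\|^2}{M}+O(M^{-3/2}).
\]
\item For fixed $n$ and real parameters, the relation $\cG_1\cv\cG_2$ has a finite criterion if and only if $n=1$. The same is true of $\cN_1\cv\cN_2$.
\end{enumerate}
\end{theorem}

In this example reverse-coupled majorization cannot go beyond $b=2M$, and \eqref{levy} stops at $b=6M$; see Remark \ref{rem:compare}.

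Both theorems come from one mechanism. The ratio of the two Laplace transforms has only real zeros and singularities, but its inversion integral can have non-real saddle points that contribute as much as the real one. The candidate density of $Z$ then oscillates. Section \ref{sec:def} collects the definitions, and Section \ref{sec:osc} shows how to prescribe the oscillation. The theorems are proved in Sections \ref{sec:many} and \ref{sec:two}. The closest earlier hardness result that we know of is that of Bell, Delvenne, Jungers and Blondel \cite{BDJB}; see Remark \ref{rem:bell}.

\section{Definitions}\label{sec:def}

Throughout, $s=\sigma+i\xi$ and $\HH=\{s:\sigma>0\}$. Logarithms and powers on $\HH$ are principal. Let $\beta_0>0$ be at most every rate in $\cG_1$ and $\cG_2$. The \emph{quotient} of the pair $(\cG_1,\cG_2)$ is
\[
F(s)=\prod_i(s+\beta_{1i}-\beta_0)^{\alpha_{1i}}\Big/\prod_i(s+\beta_{2i}-\beta_0)^{\alpha_{2i}},\qquad s\in\HH.
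\]
The two sums may have different lengths. Lengths can always be equalized by splitting a summand.

\begin{lemma}\label{lem:inv}
Suppose $\sum_i\alpha_{2i}-\sum_i\alpha_{1i}>2$. The \emph{inverse transform}
\begin{equation}\label{inv}
f(t)=\frac1{2\pi}\int_\R e^{(\sigma+i\xi)t}F(\sigma+i\xi)\,d\xi
\end{equation}
does not depend on $\sigma>0$, and $\cG_1\cv\cG_2$ if and only if $f\ge0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $F(s)=O(|s|^{-2})$ in each half-plane $\sigma\ge\sigma_0>0$. By Laplace inversion, $f$ is real, continuous, independent of $\sigma$, zero for $t\le0$, and has Laplace transform $F$ on $\HH$. Hence
\[
\frac{\EE e^{-x\cG_2}}{\EE e^{-x\cG_1}}=\frac{F(x+\beta_0)}{F(\beta_0)}=\int_0^\infty e^{-xt}\,\frac{e^{-\beta_0t}f(t)}{F(\beta_0)}\,dt,\qquad x\ge0.
\]
By uniqueness, this is the transform of a probability law exactly when $f\ge0$.
\end{proof}

For $X\ge0$ and $\Lambda>0$, let $\Pi_\Lambda(X)$ be Poisson with mean $\Lambda X$ given $X$. This operation respects independent sums and preserves $\cv$ and $\st$. It sends $G_{\alpha,\beta}$ to $N_{\alpha,\beta/(\beta+\Lambda)}$.

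\begin{lemma}\label{lem:poisson}
\begin{enumerate}
\item $\cG_1\cv\cG_2$ if and only if $\Pi_\Lambda(\cG_1)\cv\Pi_\Lambda(\cG_2)$ for all $\Lambda>0$.
\item In the setting of Lemma \ref{lem:inv}, $\Pi_\Lambda(\cG_1)\cv\Pi_\Lambda(\cG_2)$ implies
\[
\int_0^\infty t^ke^{-(\Lambda+\beta_0)t}f(t)\,dt\ge0,\qquad k=0,1,2,\dots
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\Pi_\Lambda(\cG_2)$ is distributed as $\Pi_\Lambda(\cG_1)+Z_\Lambda$. Then
\[
\EE z^{Z_\Lambda}=F(\beta_0+\Lambda(1-z))/F(\beta_0).
\]
Expanding in $z$ gives (2). Taking $z=e^{-x/\Lambda}$, we see that the Laplace transform of $Z_\Lambda/\Lambda$ tends to $F(\beta_0+x)/F(\beta_0)$ as $\Lambda\to\infty$. The continuity theorem gives the nontrivial half of (1).
\end{proof}

\begin{definition}\label{def:finite}
A relation between finitely many real parameters has a \emph{finite criterion} if it is defined by a finite formula built from real constants, $+$, $\times$, $\exp$, $=$, $<$, Boolean connectives, and quantifiers over $\R$.
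\end{definition}

Logarithms, real powers and sorting can be expressed in this way. So for fixed $n$, majorization of the rates, or of their powers or logarithms, has a finite criterion, and so does \eqref{levy}. We use the following three published results.

\begin{theorem}[Wilkie \cite{Wilkie}]\label{thm:wilkie}
A subset of $\R$ with a finite criterion is a finite union of points and intervals.
\end{theorem}

\begin{theorem}[H\aa stad \cite{Hastad}]\label{thm:hastad}
A Boolean formula can be turned in polynomial time into a list of equations $x_ax_{a'}x_{a''}=\pm1$, each in three distinct unknowns from $\{\pm1\}$, with repetitions of equations allowed, such that the following holds. If the formula is satisfiable, some assignment satisfies at least $99\%$ of the equations. Otherwise every assignment satisfies at most $51\%$.
\end{theorem}

\begin{lemma}[{\cite{BP}; see also \cite[Theorem 3]{Yu}}]\label{lem:bp}
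If $\beta'\beta''\le\beta^2$, then $G_{2,\beta}\st G_{1,\beta'}+G_{1,\beta''}$.
\end{lemma}

\section{Quotients with a Prescribed Oscillation}\label{sec:osc}

Our quotients will have the form $F=\exp(M\psi+h)$, where $M$ is large and $\psi,h$ are analytic on $\HH$ and real on $(0,\infty)$. For $\sigma>0$ and $t=-M\psi'(\sigma)$, formula \eqref{inv} reads
\begin{equation}\label{kernel}
f(t)=\frac{e^{\sigma t}F(\sigma)}{2\pi}\int_\R K_\sigma(\xi)\,d\xi,\qquad K_\sigma(\xi)=e^{i\xi t}\,\frac{F(\sigma+i\xi)}{F(\sigma)}.
\end{equation}
The next lemma is the usual estimate at the real saddle point, made uniform in $\sigma$. It is proved in the appendix, as is Lemma \ref{lem:approx}.

\begin{lemma}\label{lem:saddle}
Suppose that on $\HH$
\begin{gather*}
\sigma^2|\psi''(s)|+\sigma^3|\psi'''(s)|+\sigma|h'(s)|\le C,\\
\re h(s)-h(\sigma)\le C+C\log(1+\xi^2/\sigma^2).
\end{gather*}
Fix $\sigma>0$, $\eta\ge M^{-1/10}$ and a Borel set $S\supset[-\sigma,\sigma]$ such that
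\[
\re\psi(\sigma+i\xi)-\psi(\sigma)\le-\eta\log(1+\xi^2/\sigma^2),\qquad \xi\in S.
\]
Then $\psi''(\sigma)>0$ and
\[
\int_SK_\sigma(\xi)\,d\xi=\sqrt{\frac{2\pi}{M\psi''(\sigma)}}\,(1+o(1))\qquad(M\to\infty),
\]
where the error is bounded in terms of $C$ and $M$ alone.
\end{lemma}

\begin{definition}
An even trigonometric polynomial $T(t)=\sum_jw_je^{i\omega_jt}$ with rational $w_j,\omega_j$ is \emph{$m$-admissible} if it has at most $8m$ terms and
\[
\sum_j|w_j|\le1,\quad |w_j|\ge\frac1{8m},\quad m^2\le|\omega_j|\le m^{40},\quad|\omega_j-\omega_k|\ge m^2\ \ (j\ne k).
\]
\end{definition}

For the rest of this section, $T$ is $m$-admissible, the integer $m$ exceeds a suitable absolute constant, and
\[
M=m\,10^{12m},\qquad s_j=1+i\omega_j.
\]
The symbols $O$ and $o$ refer to $m\to\infty$ and are uniform in $T$ and $j$. Let $\ell_j$ be a logarithm of $-3w_j$ with $|\im\ell_j|\le\pi$, chosen so that opposite frequencies receive conjugate values. We look for an exponent of the form
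\begin{gather*}
\psi(s)=-\frac{\log s}m+u(s),\qquad u(s)=\frac1{s+1}+v(s),\\
v(s)=\sum_jv_j(s-i\omega_j),\qquad v_j(z)=\frac{a_j}{(z+3)^2}+\frac{b_j}{(z+3)^3}.
\end{gather*}
The choice rests on the identity
\begin{equation}\label{touch}
\frac8{|z+3|^2}=\frac1{1+\re z}\left(1-\frac{|z-1|^2}{|z+3|^2}\right),\qquad z\in\HH,
\end{equation}
by which the left side touches $1/(1+\re z)$ from below at the single point $z=1$.

\begin{lemma}\label{lem:psi}
There are unique $a_j,b_j\in\mathbb C$ such that
\begin{equation}\label{interp}
\psi(s_j)-\psi(1)=\ell_j/M,\qquad\psi'(s_j)=\psi'(1)\qquad\text{for all }j.
\end{equation}
The resulting $\psi$ is real on $(0,\infty)$, and $\psi'(1)=-\frac14+o(1)$. Moreover, for an absolute constant $\rho\in(0,\frac12)$:
\begin{enumerate}
\item $u(s)=O(1)$ whenever $\re s\ge-\frac12$ or $|s|\ge2m^{40}$;
\item uniformly for $|z-1|\le\frac12$,
\[
\psi''(z)=2(z+1)^{-3}+o(1),\qquad\psi''(z+i\omega_j)=48(z+3)^{-4}+o(1);
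\]
\item for $|z-1|\le\rho$,
\[
\re\psi(z+i\omega_j)-\psi(\re z)\le\re\ell_j/M-|z-1|^2/64;
\]
\item for $s\in\HH$ outside all the discs $D_j=\{|s-s_j|\le\rho\}$,
\[
\re\psi(s)-\psi(\sigma)\le-\frac1{4m}\log(1+\xi^2/\sigma^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions \eqref{interp} form the square linear system
\begin{equation}\label{system}
\begin{aligned}
v(s_j)-v(1)&=\frac12-\frac1{s_j+1}+\frac{\log s_j}m+\frac{\ell_j}M=\frac12+o(1),\\
v'(s_j)-v'(1)&=-\frac14+\frac1{(s_j+1)^2}-\frac1m+\frac1{ms_j}=-\frac14+o(1).
\end{aligned}
\end{equation}
The terms $v_j(1)$ and $v_j'(1)$ give a block diagonal matrix, each block being the invertible matrix
\[
\begin{pmatrix}1/16&1/64\\-1/32&-3/256\end{pmatrix}.
\]
The other terms add $O(m)$ entries of size $O(m^{-4})$ to each row. So the solution is unique, and $a_j=8+o(1)$, $b_j=o(1)$. By uniqueness, opposite frequencies have conjugate coefficients, so $\psi$ is real on $(0,\infty)$.

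For any $s$, at most one $j$ has $|\xi-\omega_j|<m^2/2$. All other terms together contribute $O(m^{-3})$ to $v$, $v'$ and $v''$. This gives the value of $\psi'(1)$, part (2), and part (1) for $\re s\ge-\frac12$. For $|s|\ge2m^{40}$, every term of $v$ is $O(m^{-80})$.

By (2), $\psi''(1)=\frac14+o(1)$ and $\psi''(s_j)=\frac3{16}+o(1)$. Put $z=1+x+iy$. By \eqref{interp} and Taylor's formula, the left side of (3) is
\[
\frac{\re\ell_j}M-\frac{x^2}{32}-\frac{3y^2}{32}+(O(\rho)+o(1))(x^2+y^2).
\]
This gives (3) for small $\rho$.

For (4), we must show that $\re u(s)-u(\sigma)\le\frac1{4m}\log(1+\xi^2/\sigma^2)$. Note that $\re\frac1{s+1}\le\frac1{\sigma+1}$.

Suppose first that $|\xi|\le\sigma$. On the segment from $\sigma$ to $s$, every pole of $v$ is at distance at least $\max(\sigma,m^2-\sigma)\ge\max(\sigma,m^2/2)$. So $v''=O(m^{-3}\sigma^{-2})$ there. Since $v'(\sigma)$ is real, $\re v(s)-v(\sigma)=O(m^{-3}\xi^2/\sigma^2)$, which suffices.

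Suppose now that $|\xi|>\sigma$. It suffices to show $\re u(s)-u(\sigma)\le O(m^{-2})$. This is clear if no $\omega_j$ is within $m^2/2$ of $\xi$. Otherwise put $z=s-i\omega_j$ for that $j$. Then $1/(s+1)=O(m^{-2})$, so
\[
\re u(s)-u(\sigma)\le\frac{8+o(1)}{|z+3|^2}-\frac1{1+\sigma}+O(m^{-2}).
\]
Since $s\notin D_j$, we have $|z-1|/|z+3|\ge\rho/(\rho+4)$. By \eqref{touch}, the first two terms on the right have a negative sum.
\end{proof}

The non-real poles of $u$ can be removed at the cost of polynomially many real factors.

\begin{lemma}\label{lem:approx}
Let $d=m^{82}$ and $\epsilon=4^{-d}$. In time polynomial in $m$ and the length of $T$, one can compute integers $\nu_0,\dots,\nu_d$ with sum zero such that
\[
F_0(s):=s^{-M/m}\prod_{l=0}^d(s+1+l\epsilon)^{-\nu_l}=\exp\big(M\psi(s)+h_0(s)\big),
\]
where $h_0$ is analytic on $\HH$, real on $(0,\infty)$, and $\sup_\HH|h_0|=o(1)$.
\end{lemma}

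\begin{proposition}\label{prop:osc}
Let $R$ be a product of at most four factors $(s+r)^{\pm1}$ with $0\le r\le31$, and suppose $R(\infty)$ is finite. Let $f$ be the inverse transform of $F=F_0R$, and put $A=2\sqrt3\,R(\infty)/R(1)$.
\begin{enumerate}
\item If $A\max T\le\frac12$, then $f>0$ on $(0,\infty)$.
\item Suppose $A\max T\ge\frac32$ and $T$ has a period at most $100^{3m}$. Then the function $g(t)=e^{-t}f(t)/F(1)$ has Lipschitz constant $O(1)$, and $g(t_0)\le-\eta_0M^{-1/2}$ for some $t_0\in(0,M)$. Here $\eta_0>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
We claim that, uniformly in $\sigma>0$ and with $t=-M\psi'(\sigma)$,
\begin{equation}\label{main}
\int_\R K_\sigma(\xi)\,d\xi=\sqrt{\frac{2\pi}{M\psi''(\sigma)}}\Big(1-Ae^{-M(\sigma-1)^2/24}\,T(t)+o(1)\Big).
\end{equation}
Put $h=h_0+\log R$. The first two hypotheses of Lemma \ref{lem:saddle} hold with an absolute constant $C$. This follows from Cauchy's estimates for the bounded functions $u$ and $h_0$, and from $1\le|s+r|^2/(\sigma+r)^2\le1+\xi^2/\sigma^2$. By Lemma \ref{lem:psi}(4), we may take $\eta=1/(4m)$ and $S=\{\xi:\sigma+i\xi\notin\bigcup_jD_j\}$. This gives the term $1$ in \eqref{main}, and proves \eqref{main} when $|\sigma-1|>\rho$.

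Let $|\sigma-1|\le\rho$. In $D_j$ write $s=s_j+(x+iy)/\sqrt M$, so that $x=\sqrt M(\sigma-1)$. There $R(s)/R(\sigma)=O(1)$, and Lemma \ref{lem:psi}(3) gives
\begin{equation}\label{dom}
|K_\sigma(\xi)|=O\big(|w_j|e^{-(x^2+y^2)/64}\big).
\end{equation}
For bounded $x$ and $y$, we have $e^{h(s)-h(\sigma)}=R(\infty)/R(1)+o(1)$. Also, by \eqref{interp} and Lemma \ref{lem:psi}(2),
\begin{align*}
M(\psi(s)-\psi(\sigma))&=\ell_j+i\sqrt M\,\psi'(1)y+\tfrac3{32}(x+iy)^2-\tfrac18x^2+o(1),\\
i\xi t&=i\omega_jt-i\sqrt M\,\psi'(1)y-\tfrac i4xy+o(1).
\end{align*}
Therefore
\[
K_\sigma(\xi)=-3w_je^{i\omega_jt}\left(\frac{R(\infty)}{R(1)}\exp\Big(-\frac{x^2}{32}-\frac{3y^2}{32}-\frac{ixy}{16}\Big)+o(1)\right).
\]
The integral of the last exponential over $y\in\R$ is $\sqrt{32\pi/3}\,e^{-x^2/24}$. The bound \eqref{dom} controls large $x$ and $y$. So, uniformly in $x$, the disc $D_j$ contributes
\[
\sqrt{8\pi/M}\;w_j\big(-Ae^{i\omega_jt}e^{-x^2/24}+o(1)\big).
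\]
Now $\psi''(\sigma)$ lies between two positive constants, and equals $\frac14+o(1)$ for bounded $x$. Summing over $j$ and using $\sum_j|w_j|\le1$ proves \eqref{main}.

The function $-\psi'(\sigma)$ tends to $\infty$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. So every $t>0$ occurs in \eqref{main}, and (1) follows from \eqref{kernel}.

For (2), let $x$ run over $[-1,1]$. Then $t$ covers a subinterval of $(0,M)$ of length $(\frac12+o(1))\sqrt M>100^{3m}$. It contains a maximum point $t_0$ of $T$. At the corresponding $\sigma$, the bracket in \eqref{main} is at most $1-\frac32e^{-1/24}+o(1)<-0.4$. Moreover
\[
\log\frac{e^{(\sigma-1)t_0}F(\sigma)}{F(1)}=M\big(\psi(\sigma)-\psi(1)-(\sigma-1)\psi'(\sigma)\big)+o(1)=O(1).
\]
By \eqref{kernel}, $g(t_0)\le-\eta_0M^{-1/2}$. Finally, \eqref{inv} with $\sigma=1$ gives $|g'|\le\int|\xi K_1(\xi)|\,d\xi$. Outside the discs, $K_1(\xi)=O((1+\xi^2)^{-2})$. By \eqref{dom}, the discs contribute $O(m^{40}M^{-1/2})$.
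\end{proof}

\section{The Convolution Order for Many Summands}\label{sec:many}

We first encode a formula in an admissible polynomial. The substitution of cosines for the unknowns is taken from \cite{BDJB}. We need in addition that the frequencies be well separated and of polynomial size, and that the period be at most exponential.

\begin{lemma}\label{lem:encode}
From a Boolean formula one can compute in polynomial time an integer $m$, exceeding any prescribed constant, and an $m$-admissible $T$ with a period at most $100^{3m}$. It satisfies $\max T\ge0.9$ if the formula is satisfiable, and $\max T\le0.02$ otherwise.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:hastad}, repeating the whole list if necessary to make its length $m$ large. Index the unknowns by $a=1,\dots,3m$. Let $Q(x)$ be the average over the equations $x_ax_{a'}x_{a''}=\pm1$ of the monomials $\pm x_ax_{a'}x_{a''}$. As $Q$ is multilinear, its maximum on $[-1,1]^{3m}$ is attained at a vertex. This maximum is at least $0.98$ in the satisfiable case and at most $0.02$ otherwise. Put
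\begin{gather*}
B=7(3m)^5,\qquad k_a=\sum_{l=0}^5(aB)^l,\qquad\lambda_a=2m^2(k_a+100^{-a}),\\
T(t)=Q(\cos\lambda_1t,\dots,\cos\lambda_{3m}t).
\end{gather*}

Let $(e_a)$ be a nonzero integer vector with $\sum|e_a|\le6$. The integers $\sum_ae_aa^l$, $0\le l\le5$, are smaller than $B$ in absolute value. By Vandermonde's determinant they are not all zero. Hence $\sum e_ak_a\ne0$, and $|\sum e_a\lambda_a|\ge m^2$. It follows that the distinct frequencies $\pm\lambda_a\pm\lambda_{a'}\pm\lambda_{a''}$ of $T$ are at distance at least $m^2$ from each other and from $0$. They are $O(m^{32})$. The coefficients of $T$ are multiples of $1/(8m)$ whose absolute values sum to at most $1$. After zero terms are dropped, $T$ is $m$-admissible. It has period $\pi100^{3m}/m^2$.

Clearly $\max T\le\max Q$. Given a vertex $x$, let
\[
t=\frac\pi{m^2}\sum_{a:\,x_a=-1}50\cdot100^{a-1}.
\]
Modulo $2\pi$, the angle $\lambda_at$ is within $2\pi/100$ of $0$ if $x_a=1$, and of $\pi$ if $x_a=-1$. So $|\cos\lambda_at-x_a|\le0.002$ for all $a$, and $T(t)\ge Q(x)-0.006$.
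\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $T$ from Lemma \ref{lem:encode} and $F_0$ from Lemma \ref{lem:approx}. Put $n=d+3$, $\beta_0=2^{-n}$ and $\nu^\pm=\max(\pm\nu,0)$. Let $V=G_{1,\beta_0}+G_{1,\beta_0+31}$ and
\begin{align*}
\cG_1&=V+\sum_{l=0}^dG_{1+\nu_l^-,\ \beta_0+1+l\epsilon},\\
\cG_2&=V+G_{1+M/m,\ \beta_0}+\sum_{l=0}^dG_{1+\nu_l^+,\ \beta_0+1+l\epsilon}.
\end{align*}
After the two terms of rate $\beta_0$ in $\cG_2$ are merged, each sum has $n$ summands. All parameters are computable in polynomial time. Let $\cG_2'$ be $\cG_2$ with $V$ replaced by $G_{2,\beta_0+1}$. Since $\beta_0(\beta_0+31)\le(\beta_0+1)^2$, Lemma \ref{lem:bp} gives $\cG_2'\st\cG_2$.

As $2^nE=G_{1,\beta_0}$, the following pairs have quotient $F_0R$, with $R$ and $A$ as shown:
\[
\begin{array}{l|c|c}
\text{pair}&R(s)&A\\\hline
(\cG_1,\ \cG_2)&1/s&0\\
(\cG_1+2^nE,\ \cG_2')&s(s+31)/(s+1)^2&\sqrt3/4\\
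(\cG_1+2^nE,\ \cG_2)&1&2\sqrt3\\
(\cG_1+E,\ \cG_2)&(s+1-\beta_0)/s&2\sqrt3/(2-\beta_0)
\end{array}
\]
We apply Proposition \ref{prop:osc} and Lemma \ref{lem:inv}. Since $\max T\le1$, the first two pairs are always in the convolution order, which proves (1). If the formula is unsatisfiable, the third pair has $A\max T<0.07$, which proves (2). If it is satisfiable, the fourth pair has $A\max T\ge0.9\sqrt3>\frac32$, which proves (3).

For negative binomial variables, apply $\Pi_\Lambda$ with $\Lambda=M^3$. Statements (1) and (2) are preserved. For (3), take $f$, $g$ and $t_0$ from Proposition \ref{prop:osc}(2) for the fourth pair. Put $\Lambda'=\Lambda+\beta_0-1$, $k=\lceil\Lambda't_0\rceil-1$ and $Y=G_{k+1,\Lambda'}$. The integral in Lemma \ref{lem:poisson}(2) is a positive multiple of $\EE g(Y)$. Since
\[
\EE|Y-t_0|\le(1+\sqrt{k+1})/\Lambda'=O(M^{-1}),
\]
we get $\EE g(Y)\le-\eta_0M^{-1/2}+O(M^{-1})<0$. So the order fails.
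\end{proof}

\begin{corollary}\label{cor:cert}
Assume $\mathrm{NP}\ne\mathrm{coNP}$. Consider any sufficient condition for the convolution order of gamma convolutions whose validity, for rational parameters in binary, has certificates of polynomial size that can be checked in polynomial time. Then there are $\cG_1,\cG_2$ with $\cG_1+2^nE\cv\cG_2$ such that the condition fails even for the pair $(\cG_1+E,\cG_2)$. The negative binomial analogue holds as well.
\end{corollary}

\begin{proof}
Otherwise, in Theorem \ref{thm:hard}, the pair $(\cG_1+E,\cG_2)$ would have a certificate exactly when the formula is unsatisfiable.
\end{proof}

The corollary covers polynomially long chains of polynomial-time checkable moves through rational parameters of polynomial size. The moves may change any number of coordinates.

\begin{remark}\label{rem:bell}
For integer shapes, the convolution order asks whether a rational function has a nonnegative inverse Laplace transform. For general rational functions this was shown to be hard in \cite[Theorem 15]{BDJB}, following the discrete result of Blondel and Portier \cite{BlP}. The instances in \cite{BDJB} oscillate because their poles are not real, so they do not arise from gamma convolutions. Theorem \ref{thm:hard} gives hardness when all zeros and poles are real. Our functions are given in factored form with multiplicities in binary, so neither result contains the other.
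\end{remark}

\section{The Convolution Order for Two Summands}\label{sec:two}

In this section $M$ is a large real number. With $\beta_0=1$, the quotient of the pair $(G_{b,2},\,G_{M,1}+G_{9M,3})$ is
\[
F(s)=s^{-M}(s+1)^b(s+2)^{-9M}.
\]
The Laplace transform of a positive measure satisfies the classical ridge inequality $|F(s)|\le F(\sigma)$. Here it reads $b/M\le\cR(s)$ for $\xi\neq0$, where
\[
\cR(s)=\frac{L_0+9L_2}{L_1},\qquad L_k=\log\Big(1+\frac{\xi^2}{(\sigma+k)^2}\Big).
\]
Extend $\cR$ continuously to $\xi=0$, and put
\[
c=\inf_\HH\cR,\qquad\psi(s)=-\log s+c\log(s+1)-9\log(s+2).
\]
Then
\begin{equation}\label{D}
D(s):=\psi(\sigma)-\re\psi(s)=\tfrac12(L_0-cL_1+9L_2)\ge\tfrac12\Big(1-\frac c{\cR(s)}\Big)L_0\ge0.
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:ridge}
We have $7<c<7.11$. The infimum is attained at exactly two points, $s_*=\sigma_*+i\omega$ with $\omega>0$ and $\overline{s_*}$. Outside any neighborhood of these points, $\cR$ is bounded away from $c$. Moreover:
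\begin{enumerate}
\item $\psi'(s_*)=\psi'(\sigma_*)=-\theta_*$ with $\theta_*>0$;
\item $\psi''(\sigma_*)>0$, $\psi''(s_*)\ne0$, and $\Delta:=\re\dfrac1{\psi''(s_*)}-\dfrac1{\psi''(\sigma_*)}>0$;
\item $\psi(s_*)-\psi(\sigma_*)+i\omega\theta_*=i\phi$ with $\phi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}(1)]
Write $b=cM+\gamma$ with $\gamma$ bounded. Then $F=\exp(M\psi+h)$ with $h=\gamma\log(s+1)$. We determine the sign of $f(M\theta)$ for every $\theta>0$. Let $I$ be a small fixed closed interval centered at $\theta_*$.

Suppose $\theta\notin I$. Since $-\psi'$ tends to $\infty$ at $0$ and to $0$ at $\infty$, there is $\sigma>0$ with $\psi'(\sigma)=-\theta$. By continuity, $\sigma$ is bounded away from $\sigma_*$. By Lemma \ref{lem:ridge} and \eqref{D}, Lemma \ref{lem:saddle} applies with $S=\R$ and a fixed $\eta>0$. So for large $M$ we have $f(M\theta)>0$ for all $\theta\notin I$.

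Suppose $\theta\in I$. Let $\sigma(\theta)$ and $s(\theta)$ be the analytic solutions of $\psi'=-\theta$ near $\sigma_*$ and $s_*$. We integrate \eqref{inv} along $\re s=\sigma_*$, where
\[
\re(\psi(s)+\theta s)=\psi(\sigma_*)+\theta\sigma_*-D(s).
\]
Fix three short segments of this line centered at $\sigma_*$, $s_*$ and $\overline{s_*}$, and then take $I$ small. Off these segments, $D$ is at least a constant multiple of $L_0$. So that part of the integral is exponentially smaller than the integrand at each of the saddle points $z=\sigma(\theta),s(\theta),\overline{s(\theta)}$.

By Lemma \ref{lem:ridge}(2), $\re\psi''(z)>0$ at these points. Near each of them there is a coordinate $w$, analytic in $s$ and $\theta$, with $\psi(s)+\theta s=\psi(z)+\theta z-w^2/2$. In this coordinate the segment can be deformed to a fixed real interval about $0$ and two arcs on which $\re w^2$ has a positive lower bound. By Laplace's method \cite[Chapter 4]{Olver}, the segment contributes
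\[
\frac{e^{M(\psi(z)+\theta z)}(z+1)^\gamma}{\sqrt{2\pi M\psi''(z)}}\Big(1+\frac{B(z,\gamma)}M+O(M^{-2})\Big)
\]
to $f(M\theta)$, uniformly in $\theta$ and $\gamma$, with $B$ analytic. The two non-real contributions are conjugate. We absorb the exponentially small part into the real contribution and divide by it. Thus $f(M\theta)$ has the sign of $1+\re e^\Theta$, where
\[
\Theta=M\Phi(\theta)+a(\theta)+\gamma\,l(\theta)+\frac{a_1(\theta,\gamma)}M+O(M^{-2}).
\]
Here $a$ and $a_1$ are analytic and independent of $M$, and
\[
\Phi(\theta)=\psi(s(\theta))-\psi(\sigma(\theta))+\theta\,(s(\theta)-\sigma(\theta)),\qquad l(\theta)=\log\frac{s(\theta)+1}{\sigma(\theta)+1}.
\]
We have $\Phi'=s(\theta)-\sigma(\theta)$ and $\Phi''=1/\psi''(\sigma(\theta))-1/\psi''(s(\theta))$. So Lemma \ref{lem:ridge} gives
\[
\Phi(\theta_*)=i\phi,\qquad\Phi'(\theta_*)=i\omega,\qquad\re\Phi''(\theta_*)=-\Delta.
\]
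Also $\lambda:=\re l(\theta_*)>0$. Define $c_0=-\re a(\theta_*)/\lambda$, and put
\[
\gamma=c_0+y/M,\qquad\theta=\theta_*+x/M,
\]
with $y$ in a large fixed interval.

If $I$ is small, then $M\re\Theta\le-\Delta x^2/4+O(1+|x|)$ on $I$. So $f(M\theta)>0$ when $|x|$ exceeds a constant. For bounded $x$, Taylor's formula gives real constants $c_1,x_0,\phi_0$ such that
\begin{align}
M\re\Theta&=\lambda(y-c_1)-\tfrac12\Delta(x-x_0)^2+O(M^{-1}),\label{reT}\\
\im\Theta&=M\phi+\omega x+\phi_0+O(M^{-1}).\notag
\end{align}
Call $x$ a \emph{trough} if $M\phi+\omega x+\phi_0$ is an odd multiple of $\pi$. The distance from $x_0$ to the nearest trough is
\[
\delta_M=\frac{2\pi}\omega\Big\|\frac{M\phi+\omega x_0+\phi_0-\pi}{2\pi}\Big\|.
\]
Put $y_M=c_1+\Delta\delta_M^2/(2\lambda)$.

At the nearest trough, $\cos\im\Theta=-1+O(M^{-2})$. Hence
\[
1+\re e^\Theta=-\lambda(y-y_M)/M+O(M^{-2})
\]
there. So the order fails if $y\ge y_M+C/M$, for a suitable constant $C$.

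Conversely, suppose $f(M\theta)<0$ for some $\theta$. Then $x$ is bounded, $\re\Theta>0$, and $\cos\im\Theta<-e^{-\re\Theta}=-1+O(M^{-1})$. So $x$ is within $O(M^{-1/2})$ of a trough. Now \eqref{reT} and $\re\Theta>0$ give $y\ge y_M-O(M^{-1/2})$. Hence the order holds at $y=y_M-CM^{-1/2}$, if $C$ is large enough.

If the order holds for one value of $b$, it holds for all smaller values. Therefore $b^*(M)=cM+c_0+y_M/M+O(M^{-3/2})$. This is the stated expansion, with $c_2=2\pi^2\Delta/(\lambda\omega^2)>0$ and $c_3=\phi/(2\pi)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(2)]
Let $b(M)=cM+c_0+(c_1+c_2/8)/M$, and consider the set of large $M$ for which
\[
G_{b(M)/2,\,2}+G_{b(M)/2,\,2}\cv G_{M,1}+G_{9M,3}.
\]
By part (1), it contains all large $M$ with $\|c_3M+c_4\|=\frac12$, and no large $M$ with $\|c_3M+c_4\|=0$. So it has infinitely many components. By Theorem \ref{thm:wilkie}, there is no finite criterion for $n=2$. For $n>2$, add the same $n-2$ summands to both sides, which does not change the ratio of the Laplace transforms. By Lemma \ref{lem:poisson}(1), a finite criterion for negative binomial convolutions would give one for gamma convolutions.

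For $n=1$, the criteria are
\[
\beta_1\ge\beta_2,\ \ \alpha_1\le\alpha_2\qquad\text{and}\qquad q_1\le q_2,\ \ \alpha_1q_1\le\alpha_2q_2,
\]
respectively. They are sufficient because they order the L\'evy measures $\alpha e^{-\beta t}\,dt/t$ and $(\alpha q^k/k)_{k\ge1}$. In each case the first inequality is necessary by comparison of tails. The second is necessary because the ratio of Laplace transforms must be bounded, and because the coefficient of $z$ in the ratio of generating functions must be nonnegative.
\end{proof}

The proof uses Definition \ref{def:finite} only through Theorem \ref{thm:wilkie}. So for $n\ge2$ the order is not definable in any o-minimal expansion of the real field.

\begin{remark}\label{rem:compare}
We compare Theorem \ref{thm:two} with the earlier conditions. The weak form of Zhang's order \cite{Zhang} is generated by four moves. One may raise shapes or lower rates. One may also spread two shapes, or two rates, keeping their sum fixed, provided that the larger shape ends up with the smaller rate.

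No move decreases $\sum_i\alpha_i\varphi(\beta_i)$ when $\varphi$ is nonnegative, nonincreasing and convex. Indeed, spreading two shapes transfers shape to the smaller rate. For two rates with shapes $\alpha_i\le\alpha_j$, neither term of
\[
\alpha_i\big(\varphi(\beta_i)+\varphi(\beta_j)\big)+(\alpha_j-\alpha_i)\varphi(\beta_j)
\]
decreases. Taking $\varphi(\beta)=e^{-\beta t}$ shows that Zhang's order implies \eqref{levy}. Taking $\varphi(\beta)=\max(3-\beta,0)$ shows that in our example it forces $b\le2M$, however the shapes are split into summands.

Condition \eqref{levy} reads $b\le M(e^t+9e^{-t})$ for all $t>0$, that is, $b\le6M$. So for large $M$ and $6M<b\le7M$ the convolution order holds, but $Z$ is not infinitely divisible. No test for logarithmic complete monotonicity, such as those in \cite{Ball,TDJ}, can detect these cases.

The situation also differs from that in Yu \cite[Theorem 3]{Yu}. There, one gamma variable is compared with a convolution of the same total shape, and the usual stochastic and likelihood ratio orders are each equivalent to a single inequality.
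\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Put $q=\sigma^2\psi''(\sigma)$. Letting $\xi\to0$ in the hypothesis on $S$ gives $2\eta\le q\le C$. Write $\xi=\sigma y$. For $|y|\le M^{-2/5}$, Taylor's formula gives
\[
K_\sigma(\xi)=\exp\big(-Mqy^2/2+O(M^{-1/5})\big).
\]
Since $Mq\cdot M^{-4/5}\ge M^{1/10}$, this range contributes $\sigma\sqrt{2\pi/(Mq)}\,(1+o(1))$. On the rest of $S$, for large $M$,
\[
|K_\sigma(\xi)|\le e^C(1+y^2)^{C-M\eta}\le e^C\,\frac{(1+M^{-4/5})^{C+1-M^{9/10}}}{1+y^2}.
\]
This contributes $O(\sigma\exp(-M^{1/10}/4))$, which is $o(\sigma/\sqrt{Mq})$ because $q\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The map $\zeta=(s-1)/(s+1)$ sends $\HH$ to the unit disc. Put $\kappa=m^{-80}/14$. If $|\zeta|\le1+\kappa$, then $-4\re s\le3\kappa|s+1|^2$. Hence either $|s|\ge2m^{40}$ or $\re s\ge-\frac12$. By Lemma \ref{lem:psi}(1) and Cauchy's estimates, $u=\sum_ku_k\zeta^k$ with real coefficients $u_k=O((1+\kappa)^{-k})$. Since $\kappa d=m^2/14$ and $\log M=O(m)$, truncation at degree $d$ causes an error $o(1/M)$ on $\HH$. Substituting $\zeta=1-2/(s+1)$ gives
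\[
u(s)=\sum_{k=0}^d\frac{p_k}{(s+1)^k}+o(1/M),\qquad\sum_k|p_k|=O(3^d).
\]
Letting $s\to\infty$ shows that $p_0=o(1/M)$, so we drop this term.

For $k\ge1$, the integral formula for finite differences gives
\[
\frac{-1}{(k-1)!\,\epsilon^k}\sum_{l=0}^k(-1)^l\binom kl\log(s+1+l\epsilon)=\int_{[0,1]^k}\frac{dx}{(s+1+\epsilon(x_1+\dots+x_k))^k}.
\]
On $\HH$, the right side differs from $(s+1)^{-k}$ by at most $k^2\epsilon$. As $M3^dd^2\epsilon=o(1)$, we obtain real numbers $\tilde\nu_l$ with sum zero such that, uniformly on $\HH$,
\[
Mu(s)=-\sum_{l=0}^d\tilde\nu_l\log(s+1+l\epsilon)+o(1).
\]
For $l\ge1$ choose any integer $\nu_l$ within $1$ of $\tilde\nu_l$, and put $\nu_0=-\sum_{l\ge1}\nu_l$. The sum changes by at most
\[
\sum_{l=1}^d|\log(s+1+l\epsilon)-\log(s+1)|\le d^2\epsilon=o(1).
\]

It remains to bound the running time. The matrix of \eqref{system} has entries in $\mathbb Q(i)$ and can be inverted exactly in polynomial time. From
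\[
\frac1{s+p}=\frac{1-\zeta}{1+p+(1-p)\zeta}
\]
one computes exactly the first $d+1$ Taylor coefficients of $(s+1)^{-1}$, $(s+3-i\omega_j)^{-2}$ and $(s+3-i\omega_j)^{-3}$. The later steps are rational linear maps of polynomial size. So each $\tilde\nu_l$ is an affine function of the numbers $\log s_j$ and $\ell_j$, with coefficients in $\mathbb Q(i)$ computable in polynomial time. Polynomially many digits of these logarithms determine $\tilde\nu_l$ to within $\frac12$, which is enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
Since $L_0\ge L_1$, we have $c\ge1$. Also
\[
c\le\cR(1+i\sqrt3)=\frac{\log4+9\log(4/3)}{\log(7/4)}<7.11.
\]

\emph{The infimum is attained.} By concavity, $((\sigma+1)/(\sigma+2))^2\le L_2/L_1\le1$, so $L_2/L_1\to1$ if $\sigma\to\infty$. The same limit holds if $\sigma$ is bounded and $|\xi|\to\infty$. In both cases $\liminf\cR\ge10$. If $\sigma\to0$ and $|\xi|\le X$, then
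\[
\cR\ge L_0/\xi^2\ge X^{-2}\log(1+X^2/\sigma^2)\to\infty.
\]
So $\{\cR\le9\}$ is a compact subset of $\HH$. The infimum is attained, and $\cR$ is bounded away from $c$ outside any neighborhood of its minimum points.

\emph{No minimum point is real.} As $\xi\to0$,
\[
0\le D(s)=\psi''(\sigma)\xi^2/2-\psi^{(4)}(\sigma)\xi^4/24+O(\xi^6).
\]
So $\psi''\ge0$ on $(0,\infty)$, and $\cR(\sigma)=c$ would mean $\psi''(\sigma)=0$. At such a minimum of $\psi''$ we have $\psi'''(\sigma)=0$ and $\psi^{(4)}(\sigma)\ge0$, while $D\ge0$ forces $\psi^{(4)}(\sigma)\le0$. Thus
\[
\sigma^{-k}-c(\sigma+1)^{-k}+9(\sigma+2)^{-k}=0,\qquad k=2,3,4.
\]
This is impossible by Vandermonde's determinant.

\emph{Equations for a minimum point.} Let $s_*=\sigma_*+i\omega$ be a minimum point with $\omega>0$. There $D$ and its gradient vanish, so $\psi'(s_*)=\psi'(\sigma_*)=:-\theta_*$. Put $z=s+1$, $\tau=\sigma_*+1>1$ and $P(z)=z^3-z$. The numerator of
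\[
\psi'(s)+\theta_*=\frac{\theta_*P(z)-(10-c)z^2+8z-c}{P(z)}
\]
is a nonzero polynomial with the three roots $\tau$ and $\tau\pm i\omega$. Therefore
\begin{equation}\label{factor}
\psi'(s)+\theta_*=\theta_*\frac{(z-\tau)((z-\tau)^2+\omega^2)}{P(z)}.
\end{equation}
Comparing coefficients gives
\[
3\tau\theta_*=10-c,\qquad\theta_*(3\tau^2+\omega^2+1)=8,\qquad\theta_*\tau(\tau^2+\omega^2)=c.
\]
So $\theta_*>0$, which proves (1), and
\begin{equation}\label{quad}
\tau^2+\omega^2=\frac{3c}{10-c},\qquad(10-c)\tau^2-12\tau+5+c=0.
\end{equation}

\emph{Uniqueness and part (2).} By \eqref{factor},
\[
\kappa_0:=\psi''(\sigma_*)=\frac{\theta_*\omega^2}{P(\tau)}>0,\qquad\kappa_1:=\psi''(s_*)=\frac{-2\theta_*\omega^2}{P(\tau+i\omega)}\ne0.
\]
Since $\re P(\tau+i\omega)=P(\tau)-3\tau\omega^2$, we obtain from \eqref{quad}
\[
\Delta=\frac{3\tau(\omega^2-\tau^2+1)}{2\theta_*\omega^2}=\frac{3\tau}{\theta_*\omega^2}\Big(\frac{5+c}{10-c}-\tau^2\Big).
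\]
The Hessian determinant of $D$ at $s_*$ is $\kappa_0\re\kappa_1-|\kappa_1|^2=\kappa_0|\kappa_1|^2\Delta$. It is nonnegative, so $\Delta\ge0$. Now $(5+c)/(10-c)$ is the product of the roots of the quadratic in \eqref{quad}. Hence $\tau$ is the smaller root:
\begin{equation}\label{tau}
\tau=\frac{6-\sqrt{(c-7)(c+2)}}{10-c}.
\end{equation}
So $c\ge7$, and $\tau$ and $\omega$ are unique. Also $\Delta=0$ only if the roots coincide, that is, if $c=7$. In that case $\tau=2$ and $\omega^2=3$, and $\cR(s_*)=7$ becomes the false equality $4^{17}=3^9\,7^7$. Hence $c>7$ and $\Delta>0$.

\emph{Part (3).} The real part of the expression in (3) is $-D(s_*)=0$. Integrating \eqref{factor} from $\sigma_*$ to $s_*$ gives
\[
\phi=\theta_*\int_0^\omega\frac{\xi^2(\omega^2-\xi^2)(3\tau^2-1-\xi^2)}{|P(\tau+i\xi)|^2}\,d\xi.
\]
As $7<c<7.11$, formulas \eqref{tau} and \eqref{quad} give $\tau>1.6$ and $\tau^2+\omega^2<7.4<4\tau^2-1$. So $\omega^2<3\tau^2-1$, the integrand is positive, and $\phi>0$.
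\end{proof}

\end{document}
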